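\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\title{Sharp stability threshold for the Ito--Takeuchi\\ exact penalty iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
The implicit iteration of Ito and Takeuchi for the regularized exact penalty
contains a parameter $\alpha$ that is meant to stabilize it.
For unilateral bounds we determine how much diagonal dominance guarantees its
global convergence: the sharp threshold for the dominance ratio is
$\min\{2-1/\alpha,\,(2-1/\alpha)^{-1}\}$.
The iteration with $\alpha=1$ converges on every strictly diagonally dominant
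quadratic program with bounds, while every other $\alpha>1/2$, however large,
produces an attracting cycle on such a program with six unknowns.
\end{abstract}

\section{Introduction}
We are concerned with the quadratic program
\begin{equation}\label{QP}
\min_{x\in\R^n}\quad F(x)=\tfrac12(x,Ax)-(b,x)
\end{equation}
under the unilateral constraint $x\le u$ or the bilateral constraint
$\ell\le x\le u$. Discrete obstacle problems are the typical instances.
We also allow nonsymmetric $A$. In that case \eqref{QP} stands for the
variational inequality with the operator $Ax-b$.

Ito and Takeuchi \cite{IT} replace a constraint $Gx\le g$ by the exact penalty
$\beta\sum_i\max(0,(Gx-g)_i)$ and round its corner over a length $\epsilon$.
The optimality condition becomes
\begin{equation}\label{opt}
F'(x)+\beta\,G^t\chi_\epsilon(x)(Gx-g)=0,
\end{equation}
where $\chi_\epsilon(x)$ is diagonal, with entries $1/\max(\epsilon,(Gx-g)_i)$
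if $(Gx-g)_i\ge0$ and $0$ otherwise. They solve it by lagging the weights,
\begin{equation}\label{IT}
\alpha P(x^{k+1}-x^k)+F'(x^k)+\beta\,G^t\chi_\epsilon(x^k)(Gx^{k+1}-g)=0 .
\end{equation}
Here $P$ is a preconditioner, and $\alpha$ is offered as a means of
stabilizing or accelerating the iteration. Their convergence theorem has two
hypotheses. The first is a coercivity condition, which reads $\alpha>1/2$ when
$P=A$ is symmetric positive definite. The second is that the inactive sets are
eventually nested. It forces these sets to become constant, so it leaves open
whether the iteration can switch between them forever.

The standard theories do not decide this. Reweighting methods such as lagged
diffusivity \cite{CM}, or the exact penalty solver of Burke, Curtis, Wang and
Wang \cite{BCWW}, minimize a majorant of the objective in each step. The
iteration \eqref{IT} does not, because a satisfied constraint has weight zero.
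Its nearest relative is the primal-dual active set method. That method
converges globally for unilateral problems with M-matrices and small
perturbations of them \cite{HIK}, and under sufficient conditions of diagonal
dominance type \cite{IK}. It can cycle for P-matrices \cite{BG} and for
positive definite matrices \cite{CHR}. See \cite{PH} for a recent study of its
iteration count. Unlike that method, \eqref{IT} is not a map on finitely many
index sets. Its weights are neither continuous nor monotone in $x$, and for
$\alpha\ne1$ the previous iterate also enters through the smooth part.

We ask whether $\alpha$ does stabilize the iteration. Let $P=A$, as in the two
quadratic test problems of \cite{IT}. Suppose that the diagonal part $D$ of $A$
is positive, and put
\[
B=|I-D^{-1}A|,\qquad \rho_A=\mbox{the spectral radius of }B .
\]
Absolute values and inequalities are meant entrywise. The condition $\rho_A<1$
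says that $A$ is an H-matrix. It holds for nonsingular M-matrices and for
strictly diagonally dominant matrices. For $\alpha>1/2$ define
\begin{equation}\label{thr}
\Gamma=2-\frac1\alpha,\qquad
\rho_*(\alpha)=\min\Big\{\Gamma,\frac1\Gamma\Big\}.
\end{equation}
We prove that for unilateral bounds the iteration converges for all $\beta$,
$\epsilon$ and $x^0$ if $\rho_A<\rho_*(\alpha)$, and that $\rho_*(\alpha)$
cannot be replaced by a larger number. For $\alpha\ge1$ the same holds for
bilateral bounds. Thus $\alpha=1$ is the most stable choice, and damping
\emph{shrinks} the range of guaranteed convergence. This is not an effect of
nonsymmetry. There is a fixed symmetric, strictly diagonally dominant problem
on which $\alpha=1$ always converges and, for large $\beta$, every
$\alpha\in[3,1/\epsilon]$ has an attracting cycle.

The convergence proof compares the asymptotic oscillation of each component
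with that of its neighbors. This small-gain principle is due to Sontag
\cite{So}, and the number $\rho_A$ plays a similar role in the theory of
chaotic relaxation \cite{CMi}. The work here consists in finding the exact
gain of one row of \eqref{IT}, and orbits that attain it.

Section 2 contains the convergence theorem and a rate that is uniform in
$\epsilon$. Section 3 relates the iteration to an active set method.
Section 4 gives the cycles, and Section 5 treats nonquadratic $F$ and general
$P$.

\section{Algorithm and Convergence Analysis}
Let $-\infty\le\ell_i<u_i\le\infty$. We call the bounds \emph{unilateral} if
for each $i$ at most one of $\ell_i,u_i$ is finite. Let $\pi_i$ be the
projection of $\R$ onto $[\ell_i,u_i]$, and let
\[
\chi_i(t)=\begin{cases}
0,& \ell_i<t<u_i,\\
1/\max(\epsilon,|t-\pi_i(t)|),&\mbox{otherwise}.
\end{cases}
\]
Writing the finite bounds as $Gx\le g$, we obtain from \eqref{opt} the equation
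\begin{equation}\label{eq}
(Ax-b)_i+\beta\,\chi_i(x_i)(x_i-\pi_i(x_i))=0,\qquad 1\le i\le n .
\end{equation}
Throughout, $\alpha>1/2$ and $s=1-1/\alpha$, so that $|s|<1$ and $\Gamma=1+s$.

\subsection{The iteration row by row}
With $P=A$ the iteration \eqref{IT} is the following.

\medskip
\noindent{\bf Algorithm 1} (Ito and Takeuchi).\\[4pt]
Step 0. Choose $\alpha$, $\beta>0$, $\epsilon>0$ and $x^0$.\\[4pt]
Step 1. For $k=0,1,\dots$ determine $x^{k+1}$ from the linear system
\begin{equation}\label{alg}
\begin{gathered}
Az^{k+1}+\mu^{k+1}=b,\qquad z^{k+1}=x^k+\alpha(x^{k+1}-x^k),\\
\mu^{k+1}_i=\beta\,\chi_i(x_i^k)\,(x_i^{k+1}-\pi_i(x_i^k)).
\end{gathered}
\end{equation}

If $\rho_A<r<1$, then $v=(rI-B)^{-1}(1,\dots,1)^t$ is positive and $Bv\le rv$.
We write $\|x\|_v=\max_i|x_i|/v_i$. The matrix of \eqref{alg} is $\alpha A$
plus a nonnegative diagonal matrix. It is strictly diagonally dominant after
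its columns are scaled by $v$, so Step 1 is well defined.

We collect the influence of the other components on each row in
\begin{equation}\label{c}
c^{k}=D^{-1}b+(I-D^{-1}A)z^{k}.
\end{equation}
Fix $i$ and omit it from the notation. Define functions of one variable by
\begin{gather*}
w=\frac{\beta\chi}{a_{ii}},\qquad \sigma=\frac{\alpha}{\alpha+w},\qquad
\varphi(t)=w(t)(t-\pi(t)),\qquad h(t)=t+\varphi(t),\\
E(t)=\sigma(t)\varphi(t)=\alpha(1-\sigma(t))(t-\pi(t)).
\end{gather*}
The functions $\varphi$ and $E$ are continuous, bounded and nondecreasing, and
they vanish on $[\ell,u]$. Hence $h$ is a bijection and $h^{-1}$ is
$1$-Lipschitz. We have $0<\inf\sigma\le\sigma\le1$, and $\sigma$ is continuous
except at $\ell$ and $u$. On $[u,\infty)$ the function $w$ is nonincreasing
and $\sigma$ is nondecreasing.

Write $x,x',z',c$ for the $i$th components of $x^k,x^{k+1},z^{k+1},c^{k+1}$.
Row $i$ of \eqref{alg} is
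\begin{equation}\label{row}
z'+w(x)(x'-\pi(x))=c,\qquad z'=x+\alpha(x'-x).
\end{equation}
Solving it, with $\sigma=\sigma(x)$ and $\pi=\pi(x)$, gives
\begin{align}
x'&=(1-\sigma)\pi+\sigma s\,x+\sigma(1-s)\,c,\label{X}\\
z'&=x+\sigma\,(c-h(x))\label{Z1}\\
  &=(1-\sigma)\pi+\sigma c-sE(x).\label{Z2}
\end{align}

\begin{lem}\label{step}
Let $x>u$ and $\zeta=h^{-1}(c)$.
\begin{itemize}
\item[(a)] If $x'\ge x$, then $\zeta\ge x$ and
$x'\le\zeta-s\sigma(x)(\zeta-x)$.
\item[(b)] If $x'\le x$, then $\zeta\le x$. If moreover $\zeta>u$, then
$x'\ge\zeta+s\sigma(x)(x-\zeta)$.
\end{itemize}
\end{lem}
\begin{proof}
By \eqref{Z1}, $x'-x$ has the sign of $\zeta-x$. If $\zeta>u$, then
$c=\zeta+w(\zeta)(\zeta-u)$, and \eqref{row} becomes
\[
(\alpha+w(x))(x'-\zeta)=(\alpha-1)(x-\zeta)+(w(\zeta)-w(x))(\zeta-u).
\]
The claims follow from the monotonicity of $w$ and from
$(\alpha-1)/(\alpha+w)=s\sigma$.
\end{proof}

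\subsection{Oscillation estimates}
For a bounded real sequence let $\osc=\limsup-\liminf$. In this subsection
$\{x^k\}$, $\{z^k\}$, $\{c^k\}$ are any bounded real sequences related by
\eqref{row}, and
\[
m=\liminf x^k,\quad M=\limsup x^k,\quad
c_-=\liminf c^k,\quad c_+=\limsup c^k,\quad \Delta=c_+-c_- .
\]
Along a subsequence $(x^k,\sigma(x^k),c^{k+1},x^{k+1})$ tends to a limit
$(\xi,\sigma_*,c,M)$ with $\xi\in[m,M]$, $\sigma_*\in(0,1]$ and
$c\in[c_-,c_+]$. We call this a \emph{limiting step to $M$}, and define a
limiting step to $m$ in the same way. A limiting step satisfies \eqref{X} with
$\sigma=\sigma_*$. If $\xi>u$, then $\sigma_*=\sigma(\xi)$, and
Lemma~\ref{step} applies to it.

\begin{lem}\label{damp}
If $\alpha\ge1$, then $\osc x\le\Delta$ and $\osc z\le\Gamma\Delta$.
\end{lem}
\begin{proof}
Here $0\le s<1$.

\emph{Case 1: $m>u$.} (The case $M<\ell$ is symmetric.)
Lemma~\ref{step}(a), applied to a limiting step to $M$, gives $M\le\zeta$.
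Hence $h(M)\le c_+$. In a limiting step to $m$, either $\zeta\le u<m$, or
Lemma~\ref{step}(b) gives $\zeta\le m$. Hence $h(m)\ge c_-$. It follows that
$M-m\le h(M)-h(m)\le\Delta$.

By \eqref{Z1} there are $\xi,\eta\in[m,M]$ such that
\[
\osc z\le \xi-\eta+\sigma(\xi)\,[c_+-h(\xi)]+\sigma(\eta)\,[h(\eta)-c_-].
\]
Both brackets are nonnegative. If $\xi\ge\eta$, the right side is at most
$\xi-\eta+\Delta-(h(\xi)-h(\eta))\le\Delta$. If $\xi<\eta$, put
$H=h(\eta)-h(\xi)\in[0,\Delta]$. Since $w(\xi)\ge w(\eta)$ and $\alpha\ge1$,
\[
H\le(1+w(\eta))(\eta-\xi)\le\frac{\alpha}{\sigma(\eta)}(\eta-\xi).
\]
Together with $\sigma(\xi)\le\sigma(\eta)$ this gives
$\osc z\le\sigma(\eta)(\Delta+H-H/\alpha)\le(1+s)\Delta$.

\emph{Case 2: there is a point $p\in[m,M]\cap[\ell,u]$.}
Then $\pi$ maps $[m,M]$ into itself. In a limiting step to $M$, formula
\eqref{X} represents $M$ as a convex combination of $\pi(\xi)\le M$,
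$\xi\le M$ and $c$, with positive weight on $c$. Thus $M\le c\le c_+$. In the
same way $m\ge c_-$, and so $\osc x\le\Delta$.

We claim that $E(M)\le c_+-p$. If $M\le u$, then $E(M)=0$ and the claim holds.
Let $M>u$, and consider the same limiting step. If $\xi\le u$, then \eqref{X}
gives $M-u\le(c-u)/\alpha$, and therefore $E(M)\le\alpha(M-u)\le c_+-u$.
If $\xi>u$, then Lemma~\ref{step}(a) gives $h(M)\le c_+$, and therefore
$E(M)\le\varphi(M)\le c_+-M$. Both bounds are at most $c_+-p$.

By symmetry $-E(m)\le p-c_-$, so that $\osc E(x)\le\Delta$. The cluster points
of the term $(1-\sigma)\pi+\sigma c$ in \eqref{Z2} lie in $[c_-,c_+]$, because
$[m,M]\subset[c_-,c_+]$. Hence $\osc z\le\Delta+s\Delta$.
\end{proof}

\begin{lem}\label{over}
If $1/2<\alpha<1$ and at most one of $\ell,u$ is finite, then
$\osc z\le\Delta/\Gamma$.
\end{lem}
\begin{proof}
Without a finite bound we have $z=c$. Otherwise we may assume $\ell=-\infty$
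and $u=0$. Put $\tau=-s\in(0,1)$ and $\delta=\tau\Delta/(1-\tau)$. We must show
that $\osc z\le\Delta+\delta$. We use twice the following implication, valid
for $0\le t<1$ and obtained by inserting each hypothesis into the other:
\begin{equation}\label{el}
\left.\begin{aligned}M&\le p_++t(p_+-m)\\ m&\ge p_--t(M-p_-)\end{aligned}\right\}
\ \Longrightarrow\
\max(M-p_+,\;p_--m)\le\frac{t\,(p_+-p_-)}{1-t}.
\end{equation}

\emph{Case 1: $M<0$.} Then $z^k=c^k$ for large $k$.

\emph{Case 2: $m\le0\le M$.} Formulas \eqref{X} and \eqref{Z2} read
\[
x'=\sigma\,(c+\tau(c-x)),\qquad
z'=\sigma c+(1-\sigma)(1-\alpha)\max(x,0).
\]
A limiting step to $M$ gives $M\le M/\sigma_*\le c_++\tau(c_+-m)$. A limiting
step to $m$ gives $m\ge m/\sigma_*\ge c_--\tau(M-c_-)$. By \eqref{el},
$M\le c_++\delta$ and $m\ge c_--\delta$. Since $1-\alpha<1/2$,
\[
\osc z\le\max(c_+,M/2)-\min(c_-,0).
\]
The right side is one of the numbers $\Delta$, $c_+$, $M/2-c_-$, $M/2$.
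The last three are bounded by $c_+-m$, $M-c_-$ and $(M-m)/2$ respectively,
and each of these is at most $\Delta+\delta$.

\emph{Case 3: $m>0$.} For large $k$ we have
$c=(\alpha+w(x))x'+(1-\alpha)x$, so $c_->0$. Put
$\zeta_\pm=h^{-1}(c_\pm)>0$ and $\bar\sigma=\sigma(M)$. Lemma~\ref{step},
applied to limiting steps to $M$ and to $m$, gives the hypotheses of
\eqref{el} with $p_\pm=\zeta_\pm$ and $t=\tau\bar\sigma$. As
$\zeta_+-\zeta_-\le\Delta$, we obtain
\[
M\le\zeta_++\bar\sigma\delta,\qquad m\ge\zeta_--\bar\sigma\delta .
\]
Since $z'$ is a convex combination of $x$ and $x'$, the cluster points of
$\{z^k\}$ lie in $[m,M]$. This suffices if $M\le\zeta_+$. Let $M>\zeta_+$.
By \eqref{Z2}, $z'=\sigma(x)(c+\tau\varphi(x))$ is nondecreasing in $x>0$ and
in $c>0$. Evaluating it at $(M,c_+)$ by means of \eqref{Z1}, we find
\[
\limsup z^k\le M-\bar\sigma\,(h(M)-h(\zeta_+))
\le\zeta_++(1-\bar\sigma)(M-\zeta_+).
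\]
Therefore $\osc z\le\Delta+(2-\bar\sigma)\bar\sigma\delta\le\Delta+\delta$.
\end{proof}

\subsection{Global convergence}
\begin{theorem}\label{main}
Assume that $\rho_A<\rho_*(\alpha)$. If $\alpha<1$, assume also that the bounds
are unilateral. Then for all $b$, $\beta>0$ and $\epsilon>0$, equation
\eqref{eq} has a unique solution $x_\epsilon$, and Algorithm 1 converges to it
from every $x^0$.
\end{theorem}
\begin{proof}
In \eqref{Z2} the function $E$ is bounded, and $\pi$ is a finite bound whenever
$\sigma\ne1$. Hence $\|z^k\|_v\le\|c^k\|_v+C\le r\|z^k\|_v+C'$ by \eqref{c}.
Thus $\{z^k\}$ and $\{c^k\}$ are bounded. So is $\{x^k\}$, because
\begin{equation}\label{avg}
x^{k+1}=sx^k+(1-s)z^{k+1},\qquad |s|<1 .
\end{equation}
Taking oscillations componentwise, we get from \eqref{c} and
Lemmas~\ref{damp} and \ref{over}
\[
0\le\osc z\le\rho_*(\alpha)^{-1}\osc c\le\rho_*(\alpha)^{-1}B\osc z .
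\]
The nonnegative matrix $\rho_*(\alpha)^{-1}B$ has spectral radius less than
one, so iterating this inequality yields $\osc z=0$. Thus $\{z^k\}$ converges,
and by \eqref{avg} $\{x^k\}$ has the same limit $x$. From \eqref{Z1} and
$\inf\sigma>0$ we obtain $h_i(x_i)=(D^{-1}b+(I-D^{-1}A)x)_i$ for all $i$, which
is \eqref{eq}. Since $h_i^{-1}$ is $1$-Lipschitz, two solutions satisfy
$|x-\hat x|\le B|x-\hat x|$, and so they coincide.
\end{proof}

\begin{cor}\label{one}
For arbitrary bounds, Algorithm 1 with $\alpha=1$ converges globally whenever
$\rho_A<1$. If $\rho_A\le1/2$, it converges globally for every $\alpha\ge1$.
\end{cor}

\begin{rem}
(1) The obstacle problem in \cite[Section 4.1]{IT} is solved with $\alpha=1$
and $P=A$. Its bilinear stiffness matrix is a nonsingular M-matrix. Hence
Corollary~\ref{one} proves the convergence observed there, for every mesh size
and initial guess.

(2) Let $A$ be symmetric positive definite and let $G$ be any surjective
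matrix. Multiplying \eqref{IT} by $GA^{-1}$ shows that $Gx^k$ follows
Algorithm 1 for the matrix $S=(GA^{-1}G^t)^{-1}$. If $\rho_S<\rho_*(\alpha)$,
then $Gz^k$ and $\mu^k$ converge. Hence so do $z^k=A^{-1}(b-G^t\mu^k)$ and
$x^k$.
\end{rem}

For $\alpha=1$ and large $\beta$ the same idea gives a rate that does not
deteriorate as $\epsilon\to0$.

\begin{theorem}\label{rate}
Let $\alpha=1$ and $\rho_A<r<1$. There are $\beta_0$ and $C$, depending only on
$A,b,\ell,u,r$, such that
\[
\|x^k-x_\epsilon\|_v\le C\,r^{k/2}
\]
for all $k\ge1$, $\beta\ge\beta_0$, $0<\epsilon\le1$ and $x^0$.
\end{theorem}
\begin{proof}
Now $z=x$ and $x'=(1-\sigma)\pi+\sigma c$. Since $s=0$, the bound in the
preceding proof does not involve $\beta$, $\epsilon$ or $x^0$. So there is
$R\ge1$, independent of them, that bounds the distances of $x_i^k$ and $c_i^k$
($k\ge1$) from each finite bound. Let $\beta_0=2R\max_ia_{ii}/r$ and
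$\Delta_k=\sup_{j,l\ge k}\|x^j-x^l\|_v$. It suffices to show that
$\Delta_{k+2}\le r\Delta_k$ for $k\ge1$.

Fix $i$ and let $J$ be the smallest closed interval containing all $c_i^j$
with $j\ge k$. By \eqref{c} its length satisfies $|J|\le rv_i\Delta_k$.

Suppose that $J$ meets $[\ell_i,u_i]$. If $x_i^j\ge u_i$ for some $j\ge k$,
then $c_i^j\ge u_i$, and hence $u_i\in J$. The same holds for $\ell_i$. Thus
$\pi_i(x_i^j)\in J$ whenever $j\ge k$ and $\sigma(x^j_i)\neq1$. Consequently
$x_i^j\in J$ for all $j\ge k+1$.

Otherwise we may assume $J\subset(u_i,\infty)$. Then $x_i^k>\ell_i$, and so
$x_i^j>u_i$ for all $j\ge k+1$. For $j\ge k+2$ we have
$x_i^j-u_i=\sigma(x_i^{j-1})(c_i^j-u_i)$. On $[u_i,u_i+R]$ the function
\[
\sigma(t)=\frac{\max(\epsilon,t-u_i)}{\max(\epsilon,t-u_i)+\beta/a_{ii}}
\]
is at most $r/2$ and has Lipschitz constant at most $r/(2R)$. So these $x_i^j$
differ by at most $\frac r2|J|+\frac r2v_i\Delta_k\le rv_i\Delta_k$.
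\end{proof}

\section{Active set method}
In this section the constraint is $x\le0$. In the variable $y=\alpha x$,
Algorithm 1 reads
\begin{equation}\label{scaled}
A(y^{k+1}-sy^k)+\mu^{k+1}=b,\qquad
\begin{cases}
y_i^{k+1}=\beta^{-1}\max(\alpha\epsilon,y_i^k)\,\mu_i^{k+1},& y_i^k\ge0,\\
\mu_i^{k+1}=0,& y_i^k<0 .
\end{cases}
\end{equation}
Letting $\beta\to\infty$ formally, we arrive at the following method.

\medskip
\noindent{\bf Active set method with memory}
\begin{itemize}
\item Set $\cA^k=\{i: y_i^k+\mu_i^k>0\}$.
\item Solve $A(y^{k+1}-sy^k)+\mu^{k+1}=b$ with $y^{k+1}=0$ on $\cA^k$ and
$\mu^{k+1}=0$ off $\cA^k$.
\end{itemize}
For $s=0$ this is the primal-dual active set method \cite{HIK}. Here we also
admit $s=1$. We call an orbit $(y^k,\mu^k)$ of period three a
\emph{strict cycle} if
\begin{itemize}
\item[(i)] no component of $y^k+\mu^k$ vanishes, and $\cA^0,\cA^1,\cA^2$ are
distinct;
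\item[(ii)] the principal submatrix of $A$ on the complement of each $\cA^k$
is nonsingular;
\item[(iii)] with the three sets held fixed, the linear part of the affine map
$\Psi_0:y^0\mapsto y^3$ has spectral radius less than one.
\end{itemize}
An \emph{attracting cycle} of Algorithm 1 is an orbit of exact period three
that attracts all initial points in a neighborhood.

\begin{lem}\label{persist}
Suppose that there is a strict cycle for $s=s_0$. Then there are $\beta_0$ and
$\delta>0$ such that Algorithm 1 has an attracting cycle whenever
$|1-1/\alpha-s_0|<\delta$, $\beta\ge\beta_0$ and $0<\epsilon\le1/\alpha$.
\end{lem}
\begin{proof}
For $t\in\R^n$ consider the system
\[
A(y'-sy)+\mu'=b,\qquad y'_i=t_i\mu'_i\ \mbox{ on }\cA^k,\qquad
\mu'=0\ \mbox{ off }\cA^k .
\]
By (ii) it is uniquely solvable for small $t$, and $(y',\mu')$ is a smooth
function of $(y,s,t)$. Insert $t_i=\beta^{-1}\max(\alpha\epsilon,y_i)$. On
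bounded sets this function and its Lipschitz constant are $O(1/\beta)$,
uniformly for $\alpha\epsilon\le1$. Let $\Psi$ be the composition of the three
resulting maps $y\mapsto y'$. As $s\to s_0$ and $\beta\to\infty$, the
difference $\Psi-\Psi_0$ and its Lipschitz constant tend to zero uniformly on
bounded sets.

By (iii) there is a norm in which $\Psi_0$ is a contraction. For $s$ near $s_0$
and large $\beta$, the map $\Psi$ is therefore a contraction of a closed ball
about $y^0$ into its interior. The orbit $(\tilde y^k,\tilde\mu^k)$ of its
fixed point tends to $(y^k,\mu^k)$. Off $\cA^k$, the component
$\tilde y_i^{k+1}$ has the sign of $y_i^{k+1}\neq0$. On $\cA^k$ it equals
$t_i\tilde\mu_i^{k+1}$ with $t_i>0$, so it has the sign of
$\mu_i^{k+1}\neq0$. Hence each $\tilde y^k$ is positive on $\cA^k$ and negative
elsewhere. Near this orbit the three maps thus coincide with the steps
\eqref{scaled}.
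\end{proof}

\begin{rem}\label{pat}
(1) If $A$ is symmetric positive definite and every index belongs to some
$\cA^k$, then (ii) and (iii) hold for $|s|\le1$. Indeed, the linear part of a
step is $s\Pi_k$, where $\Pi_k$ is the $A$-orthogonal projection onto
$\{y: y=0\mbox{ on }\cA^k\}$. A vector whose $A$-norm is preserved by
$\Pi_2\Pi_1\Pi_0$ lies in all three subspaces, and so it is zero.

(2) Our cycles are traveling waves. At step $k$ the unknown with index $j$ is
in the phase $t=k+j\bmod3$, and we list values in the order $t=0,1,2$. Two sign
patterns occur:
\[
\mbox{(I)}\quad y=(+,0,0),\ \ \mu=(0,+,-);\qquad
\mbox{(II)}\quad y=(+,0,-),\ \ \mu=(0,-,0).
\]
Both obey the rule for $\cA^k$ and condition (i). What remains to be checked is
(ii), (iii) and the equation $Az+\mu=b$, where $z(t)=y(t)-sy(t-1)$.
\end{rem}

\section{Examples}
\subsection{Example 1: Sharpness of the threshold}
The matrix below, with $r>1$, is the one on which Ben Gharbia and Gilbert
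\cite{BG} showed that the Newton-min (primal-dual active set) method cycles.
For $\alpha\ne1$ we obtain cycles with $r<1$.

\begin{theorem}\label{sharp}
Let $\alpha>1/2$, and let $r>\rho_*(\alpha)$ be sufficiently close to
$\rho_*(\alpha)$. There is a problem with three unknowns, constraint $x\le0$
and $\rho_A=r$ on which Algorithm 1 has an attracting cycle for all large
$\beta$ and all $\epsilon\le1/\alpha$.
\end{theorem}
\begin{proof}
Indices lie in $\Z/3\Z$, and all components of $b$ equal a number $f$.
By Lemma~\ref{persist} it is enough to give a strict cycle.

Let $\alpha\ge1$, so that $r>1/\Gamma$. Take $(Ax)_j=x_j+rx_{j+1}$ and
$f=1-rs$. The equations $z(t)+rz(t+1)+\mu(t)=f$ hold for
\[
y=(1,0,0),\qquad z=(1,-s,0),\qquad \mu=(0,\ \Gamma-rs,\ 1-r\Gamma).
\]
For $r$ close to $1/\Gamma$ we have $0\le rs<1$, and this is pattern (I).
If the components of a perturbation $e$ are labeled by their phase, one step
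maps $e$ to $(rse_0+se_2,\,0,\,0)$. This map has spectral radius $rs<1$.

Let $\alpha<1$, so that $r>\Gamma$ and $s<0$. We may assume $r<1$. Take
$(Ax)_j=x_j+rx_{j-1}$, $p=r-\Gamma>0$, $q=1+rs>0$ and $f=-q-rsp$. The equations
$z(t)+rz(t-1)+\mu(t)=f$ hold for
\[
y=(p,0,-q),\qquad z=(p+sq,\,-sp,\,-q),\qquad
\mu=(0,\ -q^2-p(r\Gamma-s),\ 0).
\]
This is pattern (II). One step maps $e$ to
$(se_2-r^2se_0,\,0,\,se_1+rse_0)$, whose nonzero eigenvalues solve
$\nu^2+r^2s\nu-rs^2=0$. They lie in the open unit disk if $r|s|(r+|s|)<1$.
At $r=\Gamma$ this quantity is $\Gamma(1-\Gamma)<1$.

In both cases the submatrices in (ii) are triangular with unit diagonal.
\end{proof}

\subsection{Example 2: A convex quadratic program}
Let $x=(\xi,\eta)\in\R^3\times\R^3$, with indices in $\Z/3\Z$, and consider
\begin{equation}\label{six}
\min_{\xi\le0,\ \eta\le0}\quad
\sum_j\Big(\tfrac12\xi_j^2+\tfrac12\eta_j^2
+a\,\eta_j(\xi_{j+1}-\xi_j)-\xi_j+\kappa\,\eta_j\Big),
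\end{equation}
where $0<a<1/\sqrt3$ and $\kappa>0$. The off-diagonal block of the Hessian has
norm $\sqrt3\,a$, so the Hessian is positive definite. We have $\rho_A=2a$, and
$A$ is strictly diagonally dominant if $a<1/2$.

\begin{theorem}\label{sym}
(a) Let $\alpha>1/2$ and
\begin{equation}\label{symthr}
2a>\frac{2\sqrt\Gamma}{1+\Gamma}.
\end{equation}
For a suitable $\kappa$, Algorithm 1 has an attracting cycle on \eqref{six} for
all large $\beta$ and all $\epsilon\le1/\alpha$.

(b) Let $a=0.49$ and $\kappa=0.8$. There is $\beta_0$ such that Algorithm 1 has
an attracting cycle on \eqref{six} whenever $\beta\ge\beta_0$ and
$3\le\alpha\le1/\epsilon$. With $\alpha=1$ it converges for all $\beta$,
$\epsilon$ and $x^0$.
\end{theorem}
\begin{proof}
A traveling wave has to satisfy
\begin{align*}
z_\xi(t)+a\,(z_\eta(t-1)-z_\eta(t))+\mu_\xi(t)&=1,\\
z_\eta(t)+a\,(z_\xi(t+1)-z_\xi(t))+\mu_\eta(t)&=-\kappa .
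\end{align*}
For $0<\Gamma\le2$ put $\lambda=1/(1-a^2(1+\Gamma))>0$ and
$\Theta=1+s\Gamma=\Gamma^2-\Gamma+1>0$. Substitution shows that the six
equations hold for
\begin{align*}
y_\xi&=(\lambda,0,0),\qquad z_\xi=(\lambda,-s\lambda,0),\\
\mu_\xi&=\big(0,\ \ \Gamma\lambda(1-3a^2)+a\kappa\Theta,\ \
\lambda(1-3a^2)-a\kappa\Theta\big),\\
y_\eta&=(a\lambda-\Gamma\kappa,\ \ 0,\ \ -a\lambda-\kappa),\\
z_\eta&=(a\Gamma\lambda-\kappa,\ \ s\Gamma\kappa-sa\lambda,\ \
-a\lambda-\kappa),\qquad \mu_\eta=(0,-\kappa\Theta,0).
\end{align*}
The $\xi_j$ follow pattern (I) and the $\eta_j$ follow pattern (II) exactly
when
\begin{equation}\label{kappa}
\frac{\lambda(1-3a^2)}{a\Theta}<\kappa<\frac{a\lambda}{\Gamma}.
\end{equation}
The cycle is then strict by Remark~\ref{pat}. Since
$\Theta+3\Gamma=(1+\Gamma)^2$, such a $\kappa$ exists if and only if
$\Gamma<a^2(1+\Gamma)^2$. This is \eqref{symthr}, and (a) follows from
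Lemma~\ref{persist}.

For (b) we verify \eqref{kappa} for all $\Gamma\in[5/3,2]$, that is, for all
$s\in[2/3,1]$. The right inequality holds because
\[
\frac\Gamma\lambda=\Gamma(1-a^2-a^2\Gamma)\le\frac{(1-a^2)^2}{4a^2}
<0.602<\frac a\kappa .
\]
The left inequality requires $\Theta/\lambda>(1-3a^2)/(a\kappa)=0.713\ldots$
Since $\Theta\ge2\Gamma-5/4$, we have
$\Theta/\lambda\ge(2\Gamma-5/4)(1-a^2-a^2\Gamma)$. This function is concave in
$\Gamma$ and exceeds $0.74$ at $\Gamma=5/3$ and at $\Gamma=2$.
Finitely many of the neighborhoods given by Lemma~\ref{persist} cover
$[2/3,1]$, which yields a common $\beta_0$. The last assertion is
Corollary~\ref{one}, as $\rho_A=0.98$.
\end{proof}

The order $1/\epsilon$ in (b) is the right one for fixed $\beta$. Let $A$ be
symmetric positive definite, let $J_\epsilon$ be the regularized functional,
whose gradient is the left side of \eqref{eq}, and let $d=x^{k+1}-x^k$. The
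penalty term has a $\beta/\epsilon$-Lipschitz gradient, so
\[
J_\epsilon(x^{k+1})\le J_\epsilon(x^k)-(\alpha-\tfrac12)(Ad,d)
+\frac{\beta}{2\epsilon}\|d\|^2 .
\]
Hence convergence is restored once
$(2\alpha-1)\lambda_{\min}(A)>\beta/\epsilon$.

\subsection{Example 3: Double obstacle problem}
Take $a<1/2$ and let $j$ range over $\Z/6\Z$ in \eqref{six}. The Hessian is
still positive definite, and the same traveling wave is a strict cycle.
Substitute
\[
X_{2j}=(-1)^j\xi_j,\qquad X_{2j+1}=(-1)^j\eta_j .
\]
Algorithm 1 commutes with such changes of sign. The matrix becomes
\[
(AX)_i=X_i-a(X_{i-1}+X_{i+1}),\qquad i\in\Z/12\Z .
\]
This is a symmetric M-matrix, namely a periodic second difference plus a
positive multiple of the identity. Six nodes have the upper obstacle $0$ and
six have the lower obstacle $0$. The missing obstacles may be placed far away
without affecting the cycle.

The right side of \eqref{symthr} is less than one unless $\alpha=1$. Combining
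the last two examples with Corollary~\ref{one}, we obtain the following.

\begin{cor}\label{only}
For $\alpha>1/2$ the following are equivalent, convergence being required for
all $\beta$, $\epsilon$ and $x^0$.
\begin{itemize}
\item[(a)] Algorithm 1 converges for every convex problem \eqref{QP} with a
symmetric, strictly diagonally dominant matrix and the constraint $x\le0$.
\item[(b)] Algorithm 1 converges for every double obstacle problem with a
symmetric nonsingular M-matrix.
\item[(c)] $\alpha=1$.
\end{itemize}
\end{cor}

\begin{rem}
Among symmetric positive definite matrices the threshold lies between
$\rho_*(\alpha)$ and $2\sqrt\Gamma/(1+\Gamma)$. These numbers agree for
$\alpha=1$. For $\alpha\ne1$ we have not determined the symmetric threshold,
nor whether cycles exist for M-matrices when all bounds are upper bounds.
\end{rem}

\section{Application to nonquadratic functionals}
Lemma~\ref{damp} does not depend on the origin of the sequence $\{c^k\}$. It
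therefore applies to \eqref{IT} with general $F$ and $P$ and bilateral bounds.
Let $D>0$ now be the diagonal part of $P$, and put $B=|I-D^{-1}P|$ and
$N(x)=D^{-1}(Px-F'(x))$. Assume that there is a matrix $K\ge0$ with
\[
|N(x)-N(\hat x)|\le K|x-\hat x|,\qquad x,\hat x\in\R^n .
\]

\begin{theorem}\label{nonq}
Let $\alpha\ge1$, and let $K+\Gamma B$ have spectral radius less than one. Then
for all $\beta,\epsilon>0$ equation \eqref{opt} has a unique solution, and
\eqref{IT} converges to it from every $x^0$.
\end{theorem}
\begin{proof}
Choose $v>0$ and $r<1$ with $(K+B)v\le(K+\Gamma B)v\le rv$. The steps are well
defined as in Section 2. Each row has the form \eqref{row}, with $p_{ii}$ in
place of $a_{ii}$ and
\[
c^{k+1}=N(x^k)+(I-D^{-1}P)z^{k+1}.
\]
By \eqref{Z2}, $\|z^{k+1}\|_v\le r\max(\|x^k\|_v,\|z^{k+1}\|_v)+C$. Hence
$\|z^{k+1}\|_v\le\max(\|x^k\|_v,C/(1-r))$. As \eqref{avg} is a convex
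combination, all three sequences are bounded. Lemma~\ref{damp} gives
\[
\osc c\le K\osc x+B\osc z\le(K+\Gamma B)\osc c .
\]
Thus $\osc c=0$, and then $\osc x=0$. As before, \eqref{Z1} shows that the
limit solves \eqref{opt}. Two solutions satisfy
$|x-\hat x|\le(K+B)|x-\hat x|$, so they are equal.
\end{proof}

For instance, consider the semilinear problem
$F(x)=\frac12(x,Ax)+\sum_if_i(x_i)$, where $A$ is symmetric with positive
diagonal, $\rho_A<1$ and $0\le f_i''\le L$. Take $P=A+LI$ and $K=LD^{-1}$. If
$v>0$ satisfies $\sum_{j\ne i}|a_{ij}|v_j<a_{ii}v_i$, then $(K+B)v<v$. So the
iteration with $\alpha=1$ converges globally, however large $L$ is.

The theorem also gives a sufficient condition in the case left out of
Theorem~\ref{main}. For $1/2<\alpha<1$, Algorithm 1 is \eqref{IT} with the
preconditioner $\alpha A$ and the parameter $1$, and we may take
$K=(1/\alpha-1)(I+B)$. Hence it converges globally for bilateral bounds
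whenever $\rho_A<2\alpha-1$.

\end{document}
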